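# LIE ALGEBRAS AND THE SIZE OF SEMIDEFINITE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a linear matrix inequality may be enormous matrices and yet generate a Lie algebra of small dimension. We prove that the solution set always has an exact semidefinite representation, with auxiliary variables, whose size is at most a fixed polynomial in that dimension plus the number of inequivalent irreducible blocks. The order of the matrices plays no part. We also prove that in every finite-dimensional normal decomposition system, an invariant convex set and its transversal section have the same semidefinite extension complexity, up to an additive polynomial in the dimension. Both results rest on a polynomial-size certificate for the distance between orthogonal complex structures of opposite orientation. The representations have real coefficients, the existence proof is probabilistic, and the exponent is not made explicit.

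**Key words.** linear matrix inequality, semidefinite lift, extension complexity, normal decomposition system, Lie algebra, orbitope, Pfaffian, sum of squares

**AMS subject classifications.** Primary, 90C22; Secondary, 15A45, 17B20, 52A20

## 1. Introduction.

When can a very large linear matrix inequality be traded for a small one? Group invariance is known to reduce the convex analysis of many matrix problems to that of vector problems. Does it also control the size of the semidefinite programs needed to express them?

Consider the $k$th additive compound of a symmetric $n\times n$ matrix $x$. It depends linearly on $x$, has order $\binom nk$, and its largest eigenvalue is the sum of the $k$ largest eigenvalues of $x$. Bounding that eigenvalue is a huge linear matrix inequality which does not split into blocks. Nevertheless, auxiliary variables reduce it to an inequality of size $2n+1$ [1, 20]. One feature of the example is that the compounds generate a Lie algebra of dimension at most $n^2$. We shall see that this feature is enough to force a polynomial bound.

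A *lift of size $N$* for a convex set $S$ is a description

$$S=\{x\mid (x,u)\in L\text{ and }M(x,u)\text{ is positive semidefinite, for some }u\},$$

where $L$ is an affine subspace and $M$ is an affine map into the real symmetric $N\times N$ matrices. The least size of a lift, possibly infinite, is written $\operatorname{sxc}S$. It does not increase under affine images or preimages, and it is subadditive under intersections and products.

Real symmetric matrices $A_0,\dots,A_m$ split the space on which they act into minimal invariant subspaces. We call the isomorphism classes of these modules the *inequivalent irreducible blocks*.

**THEOREM 1.1 (compression).** *There is an absolute constant $c_0$ with the following property. If real symmetric matrices $A_0,\dots,A_m$, of any order, generate the real Lie algebra $\mathfrak g$ and have $\nu$ inequivalent irreducible blocks, then*

$$\operatorname{sxc}\Big\{x\ \Big|\ A_0+\sum_i x_iA_i\text{ is positive semidefinite}\Big\}\le \nu+(\dim\mathfrak g+1)^{c_0}.$$

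The established algebraic reductions of semidefinite programs use an associative algebra [8] or a Jordan algebra [21] containing the data. These can be exponentially larger than $\mathfrak g$. It is known that a small Lie algebra permits efficient computation of eigenvalues [25], but an efficient algorithm does not by itself provide a small lift.

The natural setting is the one introduced by Lewis [16]. A *normal decomposition system* $(X,\mathcal G,\gamma)$ consists of a finite-dimensional real inner product space $X$, a closed group $\mathcal G$ of orthogonal operators, and a $\mathcal G$-invariant map $\gamma$ satisfying

$$\gamma(x)\in\mathcal Gx,\qquad \langle x,w\rangle\le\langle\gamma(x),\gamma(w)\rangle .$$

We call a subspace $Y$ *transversal* if it contains the range of $\gamma$ and, with its stabilizer $\mathcal G_Y$, again forms such a system [16, Assumption 4.1]. The invariant convex subsets of $X$ are then exactly the sets $\gamma^{-1}(S)$ with $S\subset Y$ convex and $\mathcal G_Y$-invariant [16, §5].

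**THEOREM 1.2 (transfer).** *There is an absolute constant $c_0$ such that, for every normal decomposition system, every transversal subspace $Y$, and every $\mathcal G_Y$-invariant convex set $S\subset Y$,*

$$\operatorname{sxc}S\le\operatorname{sxc}\gamma^{-1}(S)\le\operatorname{sxc}S+(\dim X+1)^{c_0}.$$

For eigenvalues and singular values, results of this kind are due to Ben-Tal and Nemirovski [3, §4.2]; see also [23]. Kobert and Scheiderer [14] found linear matrix inequalities for the convex hulls of orbits in all polar representations of connected groups. Bettiol, Kummer, and Mendes [4] showed that the existence of a lift transfers in polar representations.

The obstacle to a polynomial bound is the root system $D_n$, where the descriptions in [14, 24] use spin matrices of order $2^{n-1}$. We isolate that obstacle in one inequality. If two skew-symmetric orthogonal matrices $J$ and $K$ have opposite Pfaffians, then in the Frobenius norm

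$$\|J-K\|^2\ge 8. \tag{1.1}$$

Sections 2–6 construct a certificate of polynomial size for (1.1). Random Schur complements reduce the dimension from $n$ to about $\sqrt n$, at polynomial cost and with a small error. Iteration gives an approximate certificate, and an algebraic argument then removes the error. We deduce the two theorems in §§7 and 8, and leave examples to the end.

## 2. Certificates.

A *kernel* is a function $F(a,b)$ on a product $\mathcal A\times\mathcal B$. Its *rank* is the dimension of the real span of the real and imaginary parts of the functions $F(\cdot,b)$. The following notion is the sum-of-squares form of a semidefinite factorization [9, 11].

**DEFINITION 2.1.** *The* cost *of a real kernel $F$ is the least dimension of a space $U$ of real functions on $\mathcal A$ such that every $F(\cdot,b)$ is a sum of squares of elements of $U$.*

The elements of $U$ need not be polynomials, or even continuous.

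Our kernels depend on a dimension parameter. A kernel is *small* if its rank is polynomially bounded in that parameter. A vector or matrix of kernels is small if it has polynomially many entries, with a common polynomial bound on their ranks. We write

$$F\succeq G$$

when the cost of $F-G$ is polynomially bounded. The symbol $\succeq$ has no other meaning in this paper. Matrix norms are Frobenius norms unless marked otherwise, and $C$ denotes a constant whose value may change from line to line.

We use the following rules repeatedly.

(a) Cost is subadditive and submultiplicative, and a nonnegative function of $a$ alone, or of $b$ alone, has cost at most one. Thus we may add polynomially many relations having a common cost bound. We may also multiply a relation by a kernel $F\succeq0$.

(b) A positive semidefinite quadratic form, which may depend on $b$, is $\succeq0$ when evaluated at a small vector. Lagrange's identity gives $|\langle u,v\rangle|^2\preceq\|u\|^2\|v\|^2$ for small vectors, and hence $\|PQ\|^2\preceq\|P\|^2\|Q\|^2$ for small matrices.

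(c) Suppose that $H$ is small, $0\preceq H\preceq\Lambda$, and $g$ is a polynomial of bounded degree which is nonnegative on $[0,\Lambda]$. Then $g(H)\succeq0$, since $g=s_0+t(\Lambda-t)s_1$ for sums of squares $s_0,s_1$ of bounded degree. The same holds for $H\succeq0$ and $g\ge0$ on $[0,\infty)$.

**LEMMA 2.2 (cells).** *Suppose that the kernel $F\ge\delta>0$ has rank at most $r$. If $\mathcal A$ is partitioned into $q$ cells, on each of which every $F(\cdot,b)$ varies by at most $\delta/r$, then $F$ has cost at most $q(2r+1)$.*

*Proof.* Fix a cell and a point $a_0$ in it. On this cell the functions $F(\cdot,b)-F(a_0,b)$ span a space of bounded functions of dimension at most $r$. Choose an Auerbach basis $(u_j)$ for the supremum norm. Then $|u_j|\le1$, and the coefficients $c_j(b)$ of these functions have modulus at most $\delta/r$. Hence

$$F(\cdot,b)=\Big(F(a_0,b)-\sum_j|c_j(b)|\Big)+\sum_j|c_j(b)|(1\pm u_j)$$

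is a nonnegative combination of $1$ and the functions $1\pm u_j$. Let $U$ be spanned by their square roots, extended by zero, as the cell varies. □

Applying the lemma to $\delta-E$ with a single cell gives a fourth rule.

(d) If a small real kernel $E$ has rank at most $r$ and $|E|\le\delta/(4r+4)$, then $E\preceq\delta$.

## 3. Localization.

Our estimates will have errors that grow like a power of $\|a-b\|$. To control them we need a small kernel which behaves like a Gaussian weight, and whose decay can be certified. The construction borrows random Fourier features from [22], and the use of expander walks to reduce bias from [18].

**LEMMA 3.1 (localization).** *Fix an integer $k\ge2$. Let $\mathcal A$ and $\mathcal B$ lie in the ball of radius $N$ about the origin of $\mathbf R^N$, put $z=a-b$, and let $T\ge1$. There is a small kernel $c$ with values in $\mathbf R^N$ such that $w=1-\langle c,z\rangle$ satisfies*

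$$w^2\preceq1+1/N,\qquad w^2\|z\|^{2k}\preceq CT^k,\qquad \|c\|^2\preceq C/T.$$

*The constant $C$ and the polynomial bounds in $N$ depend only on $k$.*

*Proof.* Put $\zeta=\|z\|^2$ and $M=2N^2$. The parallelogram law gives $\zeta\preceq4N^2$.

*One scale.* Let $\omega$ be uniform on a list of polynomially many vectors in $\{\pm1\}^N$ with four-wise independent unbiased coordinates [2]. The variable $x=\langle\omega,z\rangle$ satisfies

$$|x|\le M,\qquad \mathbf Ex^2=\zeta,\qquad \mathbf Ex^4=3\zeta^2-2\sum_i z_i^4\preceq3\zeta^2.$$

For $\tau\ge1$, define the real function

$$g(x)=\frac1{2M+1}\sum_{|j|\le M}\exp\Big(\frac{ijx}{M\sqrt\tau}\Big).$$

Summing the geometric series gives $|xg(x)|\le\pi\sqrt\tau/2$ for $|x|\le M$. Thus $4\tau-x^2g^2$ is at least one. It has rank $O(M)$ and Lipschitz constant $O(M^2)$ in $x$. Partitioning $\mathcal A$ according to $\langle\omega,a\rangle$, we obtain $x^2g^2\preceq4\tau$ from Lemma 2.2. Also $1-g^2\succeq0$, since it is the variance of the exponentials. Therefore

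$$0\preceq\mathbf E\big[(1-g^2)(x^2-3\zeta)^2\big]\preceq3\zeta^2-6\zeta(\zeta-4\tau)+9\zeta^2(1-\mathbf Eg^2).$$

Put $f_\tau=\mathbf Eg$. Since $f_\tau^2\preceq\mathbf Eg^2$, it follows that

$$\zeta^2f_\tau^2\preceq\tfrac23\zeta^2+\tfrac83\tau\zeta. \tag{3.1}$$

Notice that $f_\tau$ is the mean of $\exp(i\langle v,z\rangle/\sqrt\tau)$ over the list $V$ of vectors $v=j\omega/M$. This list satisfies $\mathbf E\langle v,y\rangle^2\le\|y\|^2$ for all $y$.

*Many scales.* Repeat the list so that its length is a perfect square. Normalize the inner product on $\mathbf C^V$ so that $\|\mathbf 1\|=1$, and let $\Pi$ be the projection onto the constants. A fixed power of the Margulis–Gabber–Galil expander [12, §8] gives a symmetric stochastic matrix $P$, with boundedly many nonzero entries in each row, such that $\|P-\Pi\|_{\rm op}\le1/30$.

Let $\Theta_\tau$ be the diagonal unitary matrix with entries $\exp(i\langle v,z\rangle/\sqrt\tau)$. Then

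$$P\Theta_\tau P=f_\tau\Pi+(P-\Pi)\Theta_\tau P+\Pi\Theta_\tau(P-\Pi).$$

For a small vector $u$, rule (b) and the inequality $\|y+y'\|^2\le\frac98\|y\|^2+9\|y'\|^2$ give

$$\|P\Theta_\tau Pu\|^2\preceq\|u\|^2,\qquad 
\|P\Theta_\tau Pu\|^2\preceq\big(\tfrac98f_\tau^2+\tfrac1{25}\big)\|u\|^2 .$$

By (3.1) and rule (c),

$$\zeta^k\big(\tfrac98f_\tau^2+\tfrac1{25}\big)\preceq0.79\,\zeta^k+3\tau\zeta^{k-1}\preceq0.9\,\zeta^k+C\tau^k.$$

Choose $\beta>1$ with $0.9\beta^k<1$, and $s=O(\log N)$ with $0.9^s(4N^2)^k\le1$. Set $\tau_j=T\beta^j$ and define

$$u_s=\mathbf 1,\qquad u_j=P\Theta_{\tau_j}Pu_{j+1}\quad(0\le j<s).$$

Each entry of $u_j$ is an average of at most $C^s$ exponentials of linear forms in $z$. These vectors are therefore small, uniformly in $j$. The relations above give $\|u_j\|^2\preceq1$ and

$$\zeta^k\|u_j\|^2\preceq0.9\,\zeta^k\|u_{j+1}\|^2+C\tau_j^k.$$

Adding these with weights $0.9^j$ yields $\zeta^k\|u_0\|^2\preceq CT^k$. Hence $w_0=\operatorname{Re}\langle\mathbf 1,u_0\rangle$ satisfies

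$$w_0^2\preceq1,\qquad w_0^2\zeta^k\preceq CT^k.$$

Moreover $w_0=\mathbf E\cos\langle\ell,z\rangle$, where $\ell=\sum_jv_j/\sqrt{\tau_j}$ takes polynomially many values and each $v_j$ is uniform on $V$. The triangle inequality gives $|\langle\ell,z\rangle|\le CM$ and

$$\mathbf E\langle\ell,y\rangle^2\le (C/T)\|y\|^2\quad\text{for all }y. \tag{3.2}$$

*Division by $z$.* Let $\psi$ be the Taylor polynomial of degree $q$ of $(1-\cos x)/x$, and put

$$c=\mathbf E\big[\psi(\langle\ell,z\rangle)\,\ell\big].$$

Once $q$ exceeds a constant multiple of $M$, the Taylor error on the relevant interval decreases exponentially in $q$. All ranks grow only polynomially in $q$ and $N$. For $q$ a sufficiently large polynomial in $N$, rule (d) therefore gives

$$w^2-w_0^2\preceq1/N,\qquad \zeta^k(w^2-w_0^2)\preceq1.$$

The function $(1-\cos x)/x$ is Lipschitz and bounded by one, so Lemma 2.2 gives $\psi(\langle\ell,z\rangle)^2\preceq3$. Finally, (3.2) and rule (b) give $\|c\|^2\preceq(C/T)\,\mathbf E\psi^2\preceq 3C/T$. □

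## 4. Complex structures.

Let $\mathcal J_n$ be the set of real $2n\times2n$ matrices with $J^T=-J=J^{-1}$. The orthogonal group acts transitively on it by conjugation, and we call the invariant probability measure *uniform*. The Pfaffian distinguishes two connected components $\mathcal J_n^\pm$.

The $i$-eigenspace of $J$ is a maximal isotropic subspace of $\mathbf C^{2n}$. Two such subspaces lie in the same connected family exactly when their intersection has even codimension in each [6]. In other words,

$$\operatorname{Pf}J\,\operatorname{Pf}K=(-1)^{\operatorname{rank}(J-K)/2}. \tag{4.1}$$

From now on our kernels are functions of $(J,K)$, and $Z=J-K$. For each $K$, choose a matrix $V$ whose columns are an orthonormal basis of $\ker(I+iK)$. The matrix $W=[V\ \bar V]$ is unitary, and

$$W^*\frac{iZ}2W=\begin{pmatrix}\rho&\alpha\\ \alpha^*&-\bar\rho\end{pmatrix}. \tag{4.2}$$

This identifies the real skew-symmetric matrices $Z$ with the pairs consisting of a Hermitian matrix $\rho$ and a complex skew-symmetric matrix $\alpha$. Under this identification $\|Z\|^2=8(\|\rho\|^2+\|\alpha\|^2)$.

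The matrix $J=K+Z$ lies in $\mathcal J_n$ exactly when $(I+iJ)/2$ is a projection, that is, when

$$\alpha\alpha^*=\rho-\rho^2,\qquad \rho\alpha=\alpha\bar\rho. \tag{4.3}$$

In that case the spectrum of $\rho$ lies in $[0,1]$, and the square of (4.2) is $\rho\oplus\bar\rho$. We write

$$p_j=\operatorname{tr}\rho^j,\qquad d=p_1=\|Z\|^2/8,\qquad \sigma=d-p_2=\|\alpha\|^2,$$

and note that $p_2=\|Z^2\|^2/32$.

Suppose that $J$ and $K$ have opposite Pfaffians. Then $\rho$ has odd rank by (4.1), whereas $\rho-\rho^2=\alpha\alpha^*$ has even rank. Thus $1$ is an eigenvalue of $\rho$, and $d\ge p_2\ge1$. This proves (1.1). Our task is to prove $d\succeq1$.

**LEMMA 4.1 (traces).** *Let $f$ and $g$ be fixed polynomials, nonnegative on $[0,1]$. Then $f(\rho)=RR^*$ for a small matrix $R$. Furthermore, $\operatorname{tr}f(\rho)\succeq0$ and*

$$[f,g]:=\operatorname{tr}f(\rho)\operatorname{tr}g(\rho)-\operatorname{tr}f(\rho)g(\rho)\succeq0 .$$

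*Proof.* The entries of $\rho$ and $\alpha$ are affine in $J$. Write $f=s_0+t(1-t)s_1$ as in rule (c), and use (4.3) to obtain $R$. The kernel $[f,g]$ is the sum of $\|x\|^2\|y\|^2-|\langle x,y\rangle|^2$ over the columns $x$ and $y$ of the factors of $f(\rho)$ and $g(\rho)$. □

In particular, $0\preceq p_{j+1}\preceq p_j\preceq d$.

We next describe the maps which lower the dimension. They occur in fermionic linear optics [5], and their analogues for the classical groups are studied in [19]. Given

$$G=\begin{pmatrix}A&B\\-B^T&D\end{pmatrix}\in\mathcal J_{n+m}$$

and $J\in\mathcal J_n$ with $A-J$ invertible, define

$$\Phi_G(J)=D+B^T(A-J)^{-1}B,\qquad L_J=(I+AJ)^{-1},\qquad B_J=L_JB.$$

Observe that $(A-J)^{-1}=JL_J=L_J^TJ$.

**LEMMA 4.2 (Schur complements).** *The matrix $\Phi_G(J)$ lies in $\mathcal J_m$ and has Pfaffian $(-1)^n\operatorname{Pf}G\operatorname{Pf}J$. If $J$ is fixed and $G$ is uniform, then $\Phi_G(J)$ exists almost surely and is uniform.*

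*Proof.* The matrix $\Phi=\Phi_G(J)$ is skew-symmetric. For $x=-(A-J)^{-1}Bv$ we have $G(x,v)=(Jx,\Phi v)$, so $\|\Phi v\|=\|v\|$. The matrix $G-(J\oplus\Phi)$ has rank $2n$, since its Schur complement vanishes. Now (4.1) gives the Pfaffian.

The analytic function $\det(A-J)$ is nonzero at $G=(-J)\oplus J'$ for every $J'\in\mathcal J_m$. It is therefore nonzero almost everywhere on both components. Uniformity follows by conjugating $G$ with matrices $I\oplus O$, where $O$ is orthogonal. □

**LEMMA 4.3 (corners).** *Fix $r$, let $m=\lceil\sqrt n\rceil$, and let $G$ be uniform. Suppose that $K\in\mathcal J_n$ and that $E$ is a $K$-invariant subspace of dimension $2r$. Outside an event of probability $O(n^2\exp(-n^{1/4}))$, we have $\|L_K\|\le4n$, and the compressions of $L_K$ and $B_KB_K^T$ to $E$ are both $I+O(n^{-1/8})$. The implied constants depend only on $r$.*

*Proof.* We may assume that $n$ is large. Eliminate $E^\perp$ first. By Lemma 4.2,

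$$\Phi_G(K|_{E^\perp})=\begin{pmatrix}a&b\\-b^T&*\end{pmatrix}$$

is uniform in $\mathcal J_{r+m}$. Block elimination shows that the compression of $L_K$ is $(I+aK|_E)^{-1}$, and that the rows of $B_K$ belonging to $E$ form $(I+aK|_E)^{-1}b$. Also $bb^T=I-aa^T$.

Each off-diagonal entry of $a$ is a coordinate of a uniform unit vector in $\mathbf R^{2r+2m-1}$. Its modulus exceeds $n^{-1/8}$ with probability at most $2\exp(-n^{1/4})$. This proves the claim about compressions.

Any two coordinate vectors lie in a four-dimensional $K$-invariant subspace. A union bound therefore shows that, outside an event of the stated probability, every entry of $L_K$ has modulus at most two. □

## 5. Reduction.

In this section we certify an approximate form of $p_2\ge1$. For any real square matrix $P$, put

$$\varphi(P)=\frac{\|P^2\|^2}{32}+\frac{\|P\|^2}{800},\qquad\text{so that}\qquad \phi:=\varphi(Z)=p_2+\frac d{100}.$$

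Let $m=\lceil\sqrt n\rceil$ and $k=84$. For $G\in\mathcal J_{n+m}$, define the cutoff

$$\chi_J=\min\{1,\max\{0,\,8n\,s_{\min}(A-J)-1\}\},$$

where $s_{\min}$ denotes the least singular value. Thus $\chi_J=1$ if $\|L_J\|\le4n$. If $\chi_J>0$, then $\|L_J\|_{\rm op}\le8n$ and $\|B_J\|^2\le128n^3$. A product containing a vanishing cutoff is understood to be zero.

**PROPOSITION 5.1.** *For large $n$ there is a list of polynomially many matrices $G\in\mathcal J_{n+m}$ such that, averaging over the list, $\operatorname{avg}\chi_J\ge1-1/n$ for all $J$, and on $\mathcal J_n\times\mathcal J_n$,*

$$\operatorname{avg}\ \chi_J\chi_K\,\varphi\big(\Phi_G(J)-\Phi_G(K)\big)\preceq\phi+Cn^{-1/8}(1+d^k).$$

*Proof.* *A polynomial majorant.* Put $M_K=-L_KA=(I-L_K)K$. The identities

$$JL_J-L_K^TK=L_K^TZL_J,\qquad L_J=L_K+M_KZL_J$$

give $\Phi_G(J)-\Phi_G(K)=B_K^TZB_J=P+QB_J$, where

$$P=\sum_{j=0}^{19}B_K^TZ(M_KZ)^jB_K,\qquad Q=B_K^TZ(M_KZ)^{20}.$$

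Set $R=128n^3\|Q\|^2$ and

$$\Psi=(1+1/n)\varphi(P)+nR\,(1+\|P\|^2+R).$$

This is a sum of squares, and is a polynomial of degree at most $k$ in $Z$.

On the product set where both cutoffs are positive, we have $\|QB_J\|^2\preceq R$. Apply rule (b) and the inequality $\|y+y'\|^2\le(1+1/n)\|y\|^2+(1+n)\|y'\|^2$ to both terms of $\varphi$. This gives $\varphi(P+QB_J)\preceq\Psi$ on that set. Since $(1-\chi_J)\chi_K\Psi\succeq0$, we obtain, on all of $\mathcal J_n\times\mathcal J_n$,

$$\chi_J\chi_K\,\varphi\big(\Phi_G(J)-\Phi_G(K)\big)\preceq\chi_K\Psi. \tag{5.1}$$

The cost bound is independent of $G$.

*The uniform average.* Let $\bar\Psi=\mathbf E[\chi_K\Psi]$ for uniform $G$, and fix $K$. The polynomial $\bar\Psi$ is invariant under the orthogonal matrices commuting with $K$. These act by

$$(\rho,\alpha)\mapsto(u\rho u^*,u\alpha u^T),\qquad u\text{ unitary}.$$

By the first fundamental theorem of invariant theory for the general linear group [10, Ch. 5], $\bar\Psi$ is a linear combination of complete contractions. These are products of traces of composable words in $\rho,\bar\rho,\alpha,\alpha^*$. By (4.3), the trace of such a word of length $j$ is a linear combination of $p_1,\dots,p_j$. Hence

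$$\bar\Psi-\phi=\pi(p_1,\dots,p_k)\quad\text{on }\mathcal J_n,$$

for a real polynomial $\pi$ of degree at most $k$.

To bound its coefficients, take a $K$-invariant subspace $E$ of dimension $4k$, and let $J$ agree with $K$ on $E^\perp$. Only the compressions of $M_K$ and $B_KB_K^T$ to $E$ then enter $\Psi$. Outside the exceptional event of Lemma 4.3, these compressions are $O(n^{-1/8})$ and $I+O(n^{-1/8})$, and $\chi_K=1$. It follows that

$$R=O(n^{3-5}),\qquad \|P\|=O(1),\qquad \varphi(P)=\phi+O(n^{-1/8}).$$

On the exceptional event, $\chi_K\Psi$ is still polynomially bounded. Thus $\bar\Psi-\phi=O(n^{-1/8})$, uniformly over these $J$ and over $K$.

Equations (4.3) have the solutions

$$\rho=tI_2,\qquad \alpha=\sqrt{t(1-t)}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\qquad(0\le t\le1).$$

Taking direct sums, we realize $p_j=2\sum_{i=1}^kt_i^j$ for arbitrary $t_i\in[0,1]$. The resulting vectors $(p_1,\dots,p_k)$ fill a fixed compact set with nonempty interior. By equivalence of norms on polynomials of degree at most $k$, every coefficient of $\pi$ is $O(n^{-1/8})$.

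Each monomial $\mu$ in $\pi$ satisfies $0\preceq\mu\preceq1+d^k$, by Lemma 4.1 and rule (c). Therefore

$$\bar\Psi\preceq\phi+Cn^{-1/8}(1+d^k). \tag{5.2}$$

*Sampling.* The functions $\chi_J$ and $\chi_K\Psi$ have polynomially bounded values and Lipschitz constants in $(J,K)$, uniformly in $G$. When comparing $K$ with $K'$, this follows from the resolvent identity if both cutoffs are positive, and from $\chi_K\le8n\|K-K'\|$ if $\chi_{K'}=0$.

At any inverse polynomial mesh, $\mathcal J_n\times\mathcal J_n$ has a net with $\exp(O(n^2\log n))$ points. By Hoeffding's inequality, some list of polynomially many samples therefore approximates both expectations uniformly, to any prescribed inverse polynomial accuracy. Lemma 4.3 now gives the claim about $\operatorname{avg}\chi_J$.

The error $\operatorname{avg}\chi_K\Psi-\bar\Psi$ is a polynomial of degree at most $k$ in $J$. Its rank is at most $(4n^2+1)^k$, *whatever the length of the list*. We may thus choose the accuracy so that rule (d) makes this error $\preceq1/n$. Combine this with (5.1) and (5.2). □

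**THEOREM 5.2 (approximate gap).** *On $\mathcal J_n^+\times\mathcal J_n^-$ we have $p_2+d/100\succeq0.99$.*

*Proof.* Let $\Gamma(n,\delta)$ be the cost of $\phi-1+\delta$ on this product, where $0\le\delta\le1$. Conjugating by a reflection shows that the cost on $\mathcal J_n^-\times\mathcal J_n^+$ is the same.

By Lemma 4.2, each $\Phi_G$ sends matrices with opposite Pfaffians to matrices with opposite Pfaffians. For large $n$, the kernel

$$F_0=\operatorname{avg}\ \chi_J\chi_K\big(\varphi(\Phi_G(J)-\Phi_G(K))-1+\delta\big)$$

therefore has cost at most $n^C\Gamma(m,\delta)$. From $(1-\chi_J)(1-\chi_K)\succeq0$ we get $\operatorname{avg}\chi_J\chi_K\succeq1-2/n$. Proposition 5.1 then gives

$$F_0\preceq\phi-(1-\delta)+Cn^{-1/8}(1+d^k).$$

Apply Lemma 3.1 with $N=4n^2$ and $T=n^{1/(16k)}$. We have $w^2(1+d^k)\preceq Cn^{1/16}$, and

$$w^2\succeq1-2\langle c,Z\rangle\succeq1-T^{1/2}\|c\|^2-T^{-1/2}\|Z\|^2\succeq1-CT^{-1/2}(1+\phi).$$

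Consequently, with $\varepsilon=Cn^{-1/(32k)}$,

$$w^2F_0\preceq(1+\varepsilon)\phi-(1-\delta)+\varepsilon\preceq(1+\varepsilon)(\phi-1+\delta+2\varepsilon).$$

All bounds are uniform in $\delta$, and $w$ is small. We have proved that

$$\Gamma\big(n,\ \delta+Cn^{-1/(32k)}\big)\le n^C\,\Gamma\big(\lceil\sqrt n\rceil,\ \delta\big). \tag{5.3}$$

Iterate (5.3) until the dimension is at most a constant $n_*$. The successive dimensions satisfy $n_{j+1}\le n_j^{2/3}$, so their product is at most $n^3$. If $n_*$ is large enough, the increments of $\delta$ sum to at most $0.01$.

For each of the finitely many dimensions up to $n_*$, the continuous kernel $\phi-1$ has finite rank and is at least $0.01$. It has finite cost by compactness and Lemma 2.2. Hence $\Gamma(n,0.01)$ is polynomially bounded. □

## 6. Exactness.

We continue to work on $\mathcal J_n^+\times\mathcal J_n^-$. Put

$$q=d-\sigma/50,\qquad F=q-1.$$

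We shall find one family of multipliers for $F$ suited to bounded distances, and another suited to large distances. We then combine them and divide them out.

**LEMMA 6.1.** *We have $q^2F\succeq0$ and $(1+2q^2)F\succeq0$.*

*Proof.* Theorem 5.2 gives $d\succeq0.98$, and so $q\succeq0.98\,d\succeq1/2$. Put

$$e=[t,t]=d^2-p_2,\qquad \sigma'=\operatorname{tr}\rho^3(I-\rho).$$

Any complex skew-symmetric matrix $\beta$ and vector $x$ satisfy

$$\|x\|^2\|\beta\|^2-2\|\beta^*x\|^2=2\sum_{i<j<l}|x_i\beta_{jl}+x_j\beta_{li}+x_l\beta_{ij}|^2 .$$

(By unitary covariance it is enough to check this for a coordinate vector $x$.) By (4.3), the matrices $\beta=\alpha$ and $\beta=\rho\alpha$ are skew-symmetric. They satisfy $\beta\beta^*=g(\rho)$ for $g=t(1-t)$ and $g=t^3(1-t)$, respectively.

Summing the identity over the columns $x$ of a factor of $\rho$ gives $2\operatorname{tr}\rho g(\rho)\preceq d\operatorname{tr}g(\rho)$. Equivalently, $d\operatorname{tr}g(\rho)\preceq2[t,g]$. On $[0,1]$ our two polynomials are at most $t$ and $4t/27$. Lemma 4.1 therefore yields

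$$d\sigma\preceq2e,\qquad d\sigma'\preceq\tfrac8{27}e,\qquad\text{and hence}\qquad \sigma'\preceq0.31\,e.$$

Writing $t=t^2+t(1-t)$, we also have

$$e\succeq2[t^2,t(1-t)]=2(p_2\sigma-\sigma').$$

Now multiply Theorem 5.2 by $\sigma$:

$$0.99\,\sigma\preceq p_2\sigma+0.01\,d\sigma\preceq(0.5+0.31+0.02)\,e.$$

Thus $\sigma\preceq0.84\,e$. Since $d^2-d=e-\sigma$, we obtain

$$qF\succeq e-\sigma-d\sigma/25\succeq(1-0.84-0.08)\,e\succeq0.$$

Multiplication by $q$ gives the first claim. The second follows from $(1+2q^2)F=(2q-1)F^2+3qF$. □

**LEMMA 6.2.** *Let $c$ be a small real matrix with $\|c\|^2\preceq\varepsilon$, and put $\kappa=\langle c,Z\rangle$. There is a small kernel $h$ such that*

$$0\preceq h\preceq8\varepsilon,\qquad hF\succeq-64\varepsilon\sigma,\qquad(\kappa^2+h)F\succeq-64\varepsilon\sigma .$$

*Proof.* By (4.2), we can write $\kappa=\operatorname{tr}b\rho+\operatorname{Re}\operatorname{tr}b_1^*\alpha$. Here $b$ and $b_1$ are small, $b$ is Hermitian, and $\|b\|^2+\|b_1\|^2\preceq8\varepsilon$.

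For fixed polynomials $f,g\ge0$ on $[0,1]$, the factorizations of Lemma 4.1 give

$$\operatorname{tr}bf(\rho)bg(\rho)\succeq0,\qquad \operatorname{tr}b^2f(\rho)\preceq8\varepsilon\operatorname{tr}f(\rho). \tag{6.1}$$

Set $h=\operatorname{tr}b^2\rho^3$ and $\kappa_1=\operatorname{tr}b\rho^3$. Then $0\preceq h\preceq\|b\|^2\preceq8\varepsilon$.

Let $x$ and $y$ run over the columns of a factor of $\rho^3$, and put $x\wedge y=(x\otimes y-y\otimes x)/\sqrt2$. Direct expansion gives

$$\Xi:=hp_3-\operatorname{tr}b^2\rho^6=\sum_{x,y}\|(b\otimes I)(x\wedge y)\|^2\succeq0$$

and

$$\Xi+\kappa_1^2-\operatorname{tr}b\rho^3b\rho^3=\tfrac12\sum_{x,y}\|(b\otimes I+I\otimes b)(x\wedge y)\|^2\succeq0. \tag{6.2}$$

We have $F\succeq p_2-1\succeq p_3-1$, and $t^3-t^6\le3t(1-t)$ on $[0,1]$. Hence

$$hF\succeq\Xi-\operatorname{tr}b^2(\rho^3-\rho^6)\succeq\Xi-24\varepsilon\sigma. \tag{6.3}$$

This proves the claim about $hF$.

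Expanding $\|\kappa\rho-\rho b\rho\|^2\succeq0$ gives

$$\kappa^2F\succeq\kappa^2(p_2-1)\succeq\kappa_1^2-(\kappa-\kappa_1)^2-\operatorname{tr}b\rho^2b\rho^2. \tag{6.4}$$

By rule (b),

$$(\kappa-\kappa_1)^2\preceq8\varepsilon\big(\|\rho-\rho^3\|^2+\sigma\big)\preceq24\varepsilon\sigma,$$

while (6.1) shows that

$$\operatorname{tr}b\rho^2b\rho^2-\operatorname{tr}b\rho^3b\rho^3=\operatorname{tr}b(\rho^2+\rho^3)b(\rho^2-\rho^3)\preceq2\operatorname{tr}b^2(\rho^2-\rho^3)\preceq16\varepsilon\sigma.$$

Add (6.3) and (6.4), insert these two estimates, and use (6.2). □

**THEOREM 6.3 (exact gap).** *On $\mathcal J_n^+\times\mathcal J_n^-$, the kernel $\|J-K\|^2-8$ has cost bounded by a polynomial in $n$.*

*Proof.* Apply Lemma 3.1 with $k=2$. Choose $T$ to be a constant so large that $\|c\|^2\preceq\varepsilon$, where $1536\,\varepsilon\le1/50$. Take $\kappa=1-w$ and $h$ from Lemma 6.2, and define

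$$\omega=w^2(2-w^2)\succeq0,\qquad H=(1+w)^2h+2\omega q^2.$$

We have $(1+w)^2\preceq6$ and $\omega q^2\preceq2w^2d^2\preceq CT^2$. Thus $0\preceq H\preceq\Lambda$ for a constant $\Lambda$ independent of $n$.

Since $(1+w)^2\kappa^2+\omega=1$, we have

$$1+H=(1+w)^2(\kappa^2+h)+\omega(1+2q^2).$$

Lemmas 6.1 and 6.2 therefore give

$$HF\succeq-384\,\varepsilon\sigma,\qquad(1+H)F\succeq-384\,\varepsilon\sigma .$$

Choose a polynomial $g$ uniformly close to $2/(1+2t)$ on $[0,\Lambda]$, and put

$$g_1=1-tg,\qquad g_2=(1+t)g-1.$$

Both are close to $1/(1+2t)$, so we may assume that they take values in $[0,2]$ on this interval. They satisfy $(1+t)g_1+tg_2=1$ identically, and their degrees do not depend on $n$. By rule (c),

$$F=g_1(H)(1+H)F+g_2(H)HF\succeq-1536\,\varepsilon\sigma\succeq-\sigma/50 .$$

Hence $d-1=F+\sigma/50\succeq0$. □

## 7. Invariant sets.

We now turn certificates into lifts. Every real skew-symmetric matrix of order $2n$, with $n\ge2$, has the form

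$$x=\sum_{i=1}^n y_i(u_iv_i^T-v_iu_i^T),\qquad y_1\ge\dots\ge y_{n-1}\ge|y_n|, \tag{7.1}$$

for a positively oriented orthonormal basis $u_1,v_1,\dots,u_n,v_n$. Define

$$f_\pm(x)=y_1+\dots+y_{n-1}\pm y_n.$$

**PROPOSITION 7.1.** *The epigraphs of $f_+$ and $f_-$ have lifts of size polynomial in $n$.*

*Proof.* Conjugation by a reflection interchanges the two functions, so we consider $f_+$. Let $U$ be the space of functions on $\mathcal J_n^+$ given by Theorem 6.3, enlarged to contain the affine functions.

For $x$ as in (7.1), put $\xi_i=u_i^TJv_i$. Then

$$f_+(x)-\tfrac12\langle x,J\rangle=\sum_i y_i(1-\xi_i),\qquad 1-\xi_i=\tfrac12\|u_i-Jv_i\|^2.$$

If $y_n\ge0$, this is a sum of squares from $U$. If $y_n<0$, let $K\in\mathcal J_n^-$ be the matrix (7.1) with coefficients $(1,\dots,1,-1)$. The same expression then equals

$$\sum_{i<n}(y_i-|y_n|)(1-\xi_i)+\tfrac14|y_n|\big(\|J-K\|^2-8\big),$$

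which is again a sum of squares from $U$. In both cases it vanishes at the point $J\in\mathcal J_n^+$ with coefficients $(1,\dots,1)$.

Thus $f_+(x)\le t$ exactly when $t-\frac12\langle x,\cdot\rangle$ is a sum of squares from $U$. This condition is a finite system of linear equations in $x$, $t$, and a positive semidefinite Gram matrix of order $\dim U$. □

By a *Cartan system* we mean a space $\mathfrak p=\mathfrak p_0\oplus\mathfrak p_1\oplus\dots\oplus\mathfrak p_s$, where $\mathfrak k_j\oplus\mathfrak p_j$ is a Cartan decomposition of a noncompact simple real Lie algebra for each $j\ge1$. The product $\mathcal K$ of the connected groups generated by the $\mathfrak k_j$ acts by the adjoint representation, and trivially on $\mathfrak p_0$.

Let $\mathfrak a$ be the sum of $\mathfrak p_0$ and maximal abelian subspaces of the other summands, and let $\mathfrak a_+$ be a closed Weyl chamber. Sending $x$ to the point where its orbit meets $\mathfrak a_+$ defines a normal decomposition system [16, §4], [15, Thm. 6.1].

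**THEOREM 7.2 (majorization).** *There is an absolute constant $c_0$ such that, in every Cartan system, the cone*

$$\mathcal M=\{(x,y)\mid y\in\mathfrak a_+,\ x\in\operatorname{conv}\mathcal Ky\}$$

*has a lift of size at most $(\dim\mathfrak p+1)^{c_0}$.*

*Proof.* The cone is a product over the summands, and on $\mathfrak p_0$ it is defined by $x=y$. We may therefore consider a single simple algebra.

Let $\omega_1,\dots,\omega_r$ generate the simplicial cone $\mathfrak a_+$. By [16, Prop. 2.3], the support function of $\mathcal Kx$ is $\langle\gamma(\cdot),\gamma(x)\rangle$. Hence, for $y\in\mathfrak a_+$,

$$x\in\operatorname{conv}\mathcal Ky\iff f_i(x):=\langle\omega_i,\gamma(x)\rangle\le\langle\omega_i,y\rangle\quad(1\le i\le r).$$

It suffices to lift the epigraph of each $f_i$.

Each $f_i$ is a positive multiple of the largest eigenvalue of a Hermitian matrix depending linearly on $x$ [14, §4.7]. This disposes of any finite list of algebras, including the exceptional ones and the classical ones of low dimension.

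For the remaining algebras, use the defining representation, written over the reals. The elements of $\mathfrak p$ become symmetric matrices of order $O(\dim\mathfrak p)$. The classification and the restricted root systems [13, Ch. VI] leave three cases. We describe the $f_i$ in standard coordinates $y=\gamma(x)$, up to positive factors.

(i) For $\mathfrak{sl}(n,\mathbf R)$, $\mathfrak{sl}(n,\mathbf C)$, and $\mathfrak{sl}(n,\mathbf H)$, the chamber is $y_1\ge\dots\ge y_n$ with $\sum y_j=0$. The eigenvalues are the $y_j$, with a common multiplicity $\mu$, and $f_i=y_1+\dots+y_i$.

(ii) For restricted root systems of type $B$, $C$, or $BC$, the chamber is $y_1\ge\dots\ge y_r\ge0$. The eigenvalues are the $\pm y_j$, with a common multiplicity $\mu$, together with zeros. Again $f_i=y_1+\dots+y_i$.

(iii) For $\mathfrak{so}(2n,\mathbf C)$ and $\mathfrak{so}(n,n)$, the chamber is $y_1\ge\dots\ge y_{n-1}\ge|y_n|$. The eigenvalues, and the functions $f_i$ with $i\le n-2$, are as in (ii). The last two functions are $y_1+\dots+y_{n-1}\pm y_n$.

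Apart from these last two, $\mu f_i$ is the sum of the $\mu i$ largest eigenvalues. Its epigraph has a lift of size $O(\dim\mathfrak p)$, as recalled in §1.

For $\mathfrak{so}(2n,\mathbf C)$, the system is conjugation of real skew-symmetric matrices by $SO(2n)$, and Proposition 7.1 handles the last two functions. For $\mathfrak{so}(n,n)$, the system is the action of $SO(n)\times SO(n)$ on real square matrices. The equivariant map

$$x\mapsto\begin{pmatrix}0&x\\-x^T&0\end{pmatrix}$$

carries its chamber onto a chamber of the preceding system. Its last two functions are therefore restrictions of $f_\pm$. □

*Proof of Theorem* 1.2. The set $\gamma^{-1}(S)$ is convex and meets $Y$ in $S$ [16, Cor. 5.2 and Thm. 5.4]. This gives the first inequality.

Let $\mathfrak a\subset Y$ be the span of the range of $\gamma$. It meets the orbits orthogonally and is the normal space to a principal orbit [15, Lem. 3.1 and Thm. 2.2]. Hence the identity component $\mathcal G_0$ acts polarly, with section $\mathfrak a$.

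Dadok's theorem [7, Prop. 6] states that a polar representation of a connected compact group has, after a linear isometry, the same orbits as the isotropy representation of a symmetric space. We may thus identify $X$ with a Cartan system whose orbits are those of $\mathcal G_0$. Being normal to a principal orbit, $\mathfrak a$ becomes the subspace of the same name above; compare the proof of [15, Thm. 4.1].

Every $\mathcal G_0$-orbit meets $\mathfrak a_+\subset Y$, so invariance and convexity give

$$\gamma^{-1}(S)=\{x\mid (x,y)\in\mathcal M\text{ for some }y\in S\}.$$

The second inequality now follows from Theorem 7.2. □

## 8. Consequences for matrix inequalities.

*Proof of Theorem* 1.1. Since its generators are symmetric, $\mathfrak g$ is closed under transposition. It is therefore reductive, and its splitting $\mathfrak k\oplus\mathfrak p$ into skew-symmetric and symmetric parts restricts to a Cartan decomposition of $[\mathfrak g,\mathfrak g]$ [13]. Thus $\mathfrak p$ is a Cartan system, with $\mathfrak p_0$ its central part. The group $\mathcal K$ acts by orthogonal similarities, so it preserves the cone $\mathfrak p_+$ of positive semidefinite elements of $\mathfrak p$.

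Write $\mathfrak g=\mathfrak n^-\oplus\mathfrak g_0\oplus\mathfrak n^+$, where $\mathfrak g_0$ is the centralizer of $\mathfrak a$ and $\mathfrak n^\pm$ are the sums of the positive and negative restricted root spaces. Let $E$ be an irreducible block. It splits into joint eigenspaces $E_\lambda$ for the commuting symmetric matrices in $\mathfrak a$.

Choose a weight $\lambda_E$ which is smallest at some interior point of $\mathfrak a_+$. Its eigenspace is annihilated by $\mathfrak n^-$ and preserved by $\mathfrak g_0$. By irreducibility and the Poincaré–Birkhoff–Witt theorem, it generates $E$ under $\mathfrak n^+$. Every weight of $E$ is therefore $\lambda_E$ plus a sum of positive roots. It follows that $\lambda_E(y)$ is the least eigenvalue of $y$ on $E$, for every $y\in\mathfrak a_+$.

Equivalent blocks have the same weights. Hence only $\nu$ linear inequalities occur in the description

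$$\mathfrak p_+=\{x\mid (x,y)\in\mathcal M\text{ for some }y\text{ with }\lambda_E(y)\ge0\text{ for every block }E\}.$$

By Theorem 7.2, $\operatorname{sxc}\mathfrak p_+\le\nu+(\dim\mathfrak g+1)^{c_0}$. The set in Theorem 1.1 is an affine preimage of $\mathfrak p_+$. □

**EXAMPLE 8.1 (a ring of spins).** Let $\sigma_i^x$ and $\sigma_i^z$ be the real Pauli matrices acting on the $i$th factor of $(\mathbf R^2)^{\otimes n}$. With indices taken modulo $n\ge3$, consider

$$A(x,y)=\sum_{i=1}^n x_i\,\sigma_i^x\sigma_{i+1}^x+\sum_{i=1}^n y_i\,\sigma_i^z .$$

There are two irreducible blocks, corresponding to binary strings of even and odd weight. On each block the coefficients generate the full associative algebra of matrices of order $2^{n-1}$.

On each block, however, the Jordan–Wigner transformation [17] expresses every coefficient as a multiple of a product of two out of $2n$ anticommuting involutions. The Lie algebra therefore has dimension $O(n^2)$. By Theorem 1.1, the epigraph of the largest eigenvalue of $A(x,y)$ has a lift of size polynomial in $n$.

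**EXAMPLE 8.2 (orbitopes).** Fixing $y$ in Theorem 7.2 shows that, in any polar representation $X$ of a connected compact group, the convex hull of every orbit has a lift of size at most $(\dim X+1)^{c_0}$. This covers all the orbitopes of [14], and in particular the convex hull of every adjoint orbit of a connected compact Lie group. Two instances are $\operatorname{conv}\mathcal J_n^+$ and $\operatorname{conv}SO(n)$. Saunderson, Parrilo, and Willsky [24] gave a lift of size $2^{n-1}$ for the latter and asked about polynomial size.

Some dependence on $\nu$ in Theorem 1.1 is unavoidable. Three diagonal matrices can describe any polygon, and polygons have unbounded semidefinite extension complexity [11].

The lifts also cannot in general respect the group action. Equivariant lifts of $\operatorname{conv}SO(n)$ have exponential size [24, §5.2], as a consequence of [9]. In our construction the symmetry is broken by the frequencies chosen in §3 and the matrices sampled in §5.
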